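\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Sp}{\mathbf{S}_{+}^{d-1}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\dK}{\mathrm{d}_{\mathrm{K}}}
\newcommand{\dW}{\mathrm{d}_{\mathrm{W}}}
\newcommand{\dTV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\dS}{\mathrm{d}_{[2]}}
\newcommand{\MS}{\mathcal{MS}}

\title{A short proof of geometric convergence for the de Haan-LePage series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

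\noindent Keywords: max-stable random vectors; de Haan-LePage series; coupling; order statistics

\begin{abstract}
Using Stein's method, Costac\`eque and Decreusefond obtained polynomial rates of convergence for the de Haan-LePage series of a max-stable random vector with standard $\alpha$-Fr\'echet marginals. We prove stronger bounds in a few lines, from the order statistics property of the Poisson process. In their setting, the angular measure lives on a sphere contained in $[0,1]^{d}$. If $m$ is its mass, the maximum of the first $n$ terms differs from the limit with probability at most $d(1-1/m)^{n}$, for every $\alpha>0$. For $\alpha>1$, their Wasserstein distance is at most $d(m/n)^{1/\alpha}(1-1/m)^{n}$. For $\ell^{p}$-spheres one has $m\leq d$, and both bounds are attained up to a factor $2d$ when the coordinates are independent.
\end{abstract}

\noindent Math Subject Classification: 60F05, 60G70, 60G55

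\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Max-stable distributions describe the limits of renormalized coordinate-wise maxima of independent and identically distributed (i.i.d.) random vectors. With Fr\'echet marginals, each of them is the law of the maximum $\bm{Z}$ of the points of a Poisson process \cite{deHaan84,Resnick87,Davydov08}. Sorting those points by decreasing radius gives the de Haan-LePage series, and one would like to know how well the maximum $\bm{Z}_{n}$ of its first $n$ terms approximates $\bm{Z}$.

Costac\`eque and Decreusefond \cite[Section 4.2]{CD25} answered that question by developing Stein's method for max-stable laws. Fix the dimension $d$ and a reference norm, and let $n \geq 2$. For a stability index $\alpha>1$, they bound the Wasserstein distance and a smooth version of it:
\begin{equation}\label{eq:CD_W}
\dW(\bm{Z}_{n},\bm{Z})\leq \frac{C_{\alpha}}{n},\qquad
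\dS(\bm{Z}_{n},\bm{Z})\leq \frac{C_{\alpha}}{n^{1+1/\alpha}},
\end{equation}
the second constant being $O((1-1/\alpha)^{-2})$ as $\alpha$ decreases to $1$. For $\alpha>0$, and provided $\bm{Z}$ has a bounded density, they also bound the Kolmogorov distance:
\begin{equation}\label{eq:CD_K}
\dK(\bm{Z}_{n},\bm{Z})\leq C\Big(\frac{\log n}{n}\Big)^{2/3}.
\end{equation}
Their proof solves the Stein equation of a Markov semi-group, establishes first and second order regularity of the solution, applies the Campbell-Mecke formula and splits the Poisson process into three parts. A smoothing inequality then leads to \eqref{eq:CD_K}. The same article compares two max-stable laws. For that second problem, Hashorva \cite{Hashorva25} has since given direct arguments, which cover a change of stability index and, in Kolmogorov distance, a change of angular measure. We know of no other proof of \eqref{eq:CD_W} or \eqref{eq:CD_K}.

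The work closest to our argument concerns simulation. Schlather \cite{Schlather02} observed that a series with bounded marks can be stopped as soon as the next radius falls below the current maximum. That stopping rule underlies the exact algorithms based on normalized spectral representations \cite{OSZ18,DEO16}, and Oesting and Strokorb \cite{OS22} study the error made by stopping at other random thresholds. We borrow the rule from those works.

Our contribution is to combine it with the classical order statistics property of the Poisson process. For one coordinate, the probability that the rule has not applied after $n$ terms is exactly $(1-1/m)^{n}$, where $m$ is the mass of the angular measure, and that event is independent of the next radius. The computation is elementary and may be familiar to specialists of simulation, although we are not aware of an earlier statement. A sum over the coordinates then gives geometric rates, in total variation for $\alpha>0$ and in Wasserstein distance for $\alpha>1$. They imply \eqref{eq:CD_W} and \eqref{eq:CD_K}, with constants free of $\alpha$ and without any assumption on the density. We use no result of \cite{CD25}, and we do not revisit its study of the Stein equation.

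Section \ref{sec:prelim} fixes the setting. Section \ref{sec:stop} contains the only lemma. In section \ref{sec:appl} we deduce the rates and discuss their sharpness. We end with a short coupling proof, independent of the rest, of the bounds of \cite{CD25} for two laws with different angular measures.

\section{Notations and preliminaries}\label{sec:prelim}

Vectors are written $\bm{x}=(x^{1},\dots,x^{d})$, and $\bm{e}_{1},\dots,\bm{e}_{d}$ is the canonical basis. Powers, inequalities and the maximum $\oplus$ act coordinate by coordinate. As in \cite{CD25}, we fix a \emph{reference norm} $\Vert\cdot\Vert$ such that
\[
\Sp:=\{\bm{u}\in\R_{+}^{d},\ \Vert\bm{u}\Vert=1\}\subseteq[0,1]^{d}.
\]
An \emph{angular measure} is a finite measure $\nu$ on $\Sp$ satisfying the moment constraints
\begin{equation}\label{eq:moment}
\int_{\Sp}u^{j}\dif\nu(\bm{u})=1,\qquad 1\leq j\leq d.
\end{equation}
Let $m:=\nu(\Sp)$ be its mass. Integrating $u^{1}\leq 1=\Vert\bm{u}\Vert\leq\sum_{j}u^{j}\Vert\bm{e}_{j}\Vert$ against $\nu$ gives
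\begin{equation}\label{eq:mass}
1\leq m\leq\kappa:=\sum_{j=1}^{d}\Vert\bm{e}_{j}\Vert.
\end{equation}
For every $\ell^{p}$-norm, $\kappa=d$.

Let $\alpha>0$, and let $((r_{i},\bm{U}_{i}))_{i\geq1}$ be a Poisson process on $(0,\infty)\times\Sp$ with intensity $\alpha r^{-(\alpha+1)}\dif r\otimes\nu$, sorted so that $r_{1}>r_{2}>\cdots$. The \emph{de Haan-LePage series} and its partial maxima are
\begin{equation}\label{eq:series}
\bm{Z}:=\bigoplus_{i=1}^{\infty}r_{i}\bm{U}_{i}^{1/\alpha},\qquad
\bm{Z}_{n}:=\bigoplus_{i=1}^{n}r_{i}\bm{U}_{i}^{1/\alpha}.
\end{equation}
The law of $\bm{Z}$ is the max-stable distribution $\MS(\alpha,\nu)$. Its marginals are Fr\'echet, $\prob(Z^{j}\leq x)=\exp(-x^{-\alpha})$, and are integrable when $\alpha>1$. By the mapping and marking theorems \cite[Chapter 5]{Last17}, we may take
\[
r_{i}=(m/T_{i})^{1/\alpha},
\]
where $T_{1}<T_{2}<\cdots$ are the arrival times of a unit rate Poisson process, and the $\bm{U}_{i}$ are i.i.d.\ with law $\nu/m$ and independent of the $T_{i}$. Then \eqref{eq:moment} reads $\esp[U_{i}^{j}]=1/m$.

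The distances between two random vectors $\bm{X}$ and $\bm{Y}$ of $\R_{+}^{d}$ that we consider all have the form $\sup_{h}|\esp[h(\bm{X})]-\esp[h(\bm{Y})]|$. The supremum runs over
\begin{itemize}
\item[-] the indicator functions of Borel sets for $\dTV$, and of the sets $\{\bm{x}\leq\bm{z}\}$ for $\dK$;
\item[-] the functions that are $1$-Lipschitz with respect to $\Vert\cdot\Vert_{1}$ for $\dW$, and those among them whose partial derivatives are also $1$-Lipschitz for $\dS$.
\end{itemize}
Hence, for any coupling of $\bm{X}$ and $\bm{Y}$ (assumed integrable in the second chain),
\begin{equation}\label{eq:coupling}
\dK\leq\dTV\leq\prob(\bm{X}\neq\bm{Y}),\qquad
\dS\leq\dW\leq\esp\Vert\bm{X}-\bm{Y}\Vert_{1}.
\end{equation}

\section{The stopping rule and its probability}\label{sec:stop}

Once a coordinate of $\bm{Z}_{n}$ has reached $r_{n+1}$, no later term can change it. We compute the probability that this has not happened yet.

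\begin{lemma}\label{lem:key}
Let $\alpha>0$, $n\geq1$ and $1\leq j\leq d$, and set $A_{n}^{j}:=\{Z_{n}^{j}<r_{n+1}\}$. Then
\begin{equation}\label{eq:pathwise}
0\leq Z^{j}-Z_{n}^{j}\leq r_{n+1}\ind_{A_{n}^{j}}.
\end{equation}
Moreover $A_{n}^{j}$ is independent of $r_{n+1}$ and has probability $(1-1/m)^{n}$.
\end{lemma}

\begin{proof}
For $i>n$ we have $r_{i}(U_{i}^{j})^{1/\alpha}\leq r_{n+1}$. So $Z_{n}^{j}\leq Z^{j}\leq\max(Z_{n}^{j},r_{n+1})$, which gives \eqref{eq:pathwise}. Next, since $r_{i}^{\alpha}=m/T_{i}$,
\[
A_{n}^{j}=\bigcap_{i=1}^{n}\big\{U_{i}^{j}<T_{i}/T_{n+1}\big\}.
\]
The vector $(T_{1},\dots,T_{n+1})$ has density $e^{-t_{n+1}}$ on $\{0<t_{1}<\dots<t_{n+1}\}$. Given $T_{n+1}$, the ratios $(T_{i}/T_{n+1})_{i\leq n}$ therefore have the constant density $n!$ on $\{0<s_{1}<\dots<s_{n}<1\}$. With $G(s):=\prob(U_{1}^{j}<s)$, the independence of the marks and the symmetry of the integrand yield
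\[
\prob(A_{n}^{j}\mid T_{n+1})
=n!\int_{0<s_{1}<\dots<s_{n}<1}\prod_{i=1}^{n}G(s_{i})\dif\bm{s}
=\Big(\int_{0}^{1}G(s)\dif s\Big)^{n}.
\]
As $U_{1}^{j}\in[0,1]$, the last integral equals $1-\esp[U_{1}^{j}]=1-1/m$. The result does not depend on $T_{n+1}$, which proves the independence as well.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Rate of convergence of the series}

\begin{theorem}\label{thm:main}
Let $\nu$ be an angular measure on $\Sp\subseteq[0,1]^{d}$ with mass $m$, let $n\geq1$, and define $\bm{Z}_{n}$ and $\bm{Z}$ by \eqref{eq:series}.
\begin{itemize}
\item[-] For every $\alpha>0$,
\begin{equation}\label{eq:main_TV}
\dK(\bm{Z}_{n},\bm{Z})\leq\dTV(\bm{Z}_{n},\bm{Z})\leq d\Big(1-\frac{1}{m}\Big)^{n}.
\end{equation}
\item[-] For every $\alpha>1$,
\begin{equation}\label{eq:main_W}
\dS(\bm{Z}_{n},\bm{Z})\leq\dW(\bm{Z}_{n},\bm{Z})\leq d\Big(\frac{m}{n}\Big)^{1/\alpha}\Big(1-\frac{1}{m}\Big)^{n}.
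\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Summing over $j$ in lemma \ref{lem:key}, we get
\[
\prob(\bm{Z}_{n}\neq\bm{Z})\leq d\Big(1-\frac1m\Big)^{n},\qquad
\esp\Vert\bm{Z}-\bm{Z}_{n}\Vert_{1}\leq d\,\esp[r_{n+1}]\Big(1-\frac1m\Big)^{n}.
\]
Since $T_{n+1}$ has density $t^{n}e^{-t}/n!$, we have $\esp[1/T_{n+1}]=1/n$. For $\alpha>1$, Jensen's inequality thus gives $\esp[r_{n+1}]\leq(m/n)^{1/\alpha}$. We conclude by \eqref{eq:coupling}.
\end{proof}

The bounds \eqref{eq:CD_W} and \eqref{eq:CD_K} follow at once, uniformly in $\nu$ and $\alpha$.

\begin{corollary}\label{cor:CD}
In the setting of theorem \ref{thm:main}, let $n\geq2$ and let $\kappa$ be as in \eqref{eq:mass}. Then
\begin{align*}
\dS(\bm{Z}_{n},\bm{Z})\leq\dW(\bm{Z}_{n},\bm{Z})&\leq\frac{d\kappa^{2}}{n^{1+1/\alpha}}\leq\frac{d\kappa^{2}}{n}&&\text{if }\alpha>1,\\
\dK(\bm{Z}_{n},\bm{Z})&\leq d\kappa\Big(\frac{\log n}{n}\Big)^{2/3}&&\text{if }\alpha>0.
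\end{align*}
For an $\ell^{p}$ reference norm, the constants are $d^{3}$ and $d^{2}$.
\end{corollary}

\begin{proof}
We have $(1-1/m)^{n}\leq e^{-n/m}\leq m/(en)\leq\kappa/(en)$. Insert this in theorem \ref{thm:main}, and use $m^{1/\alpha}\leq\kappa$ for the first line and $1/(en)\leq(\log n/n)^{2/3}$ for the second.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} is sharp up to a factor $2d$ for independent coordinates. Take $d\geq2$, an $\ell^{p}$-norm and $\nu=\sum_{j}\delta_{\bm{e}_{j}}$, so that $m=d$. Then $\prob(Z_{n}^{1}=0)=(1-1/d)^{n}$ whereas $Z^{1}>0$ almost surely, so
\[
\dK(\bm{Z}_{n},\bm{Z})\geq(1-1/d)^{n}.
\]
Furthermore $Z^{j}-Z_{n}^{j}=r_{n+1}$ when $n+1$ is the first index $i$ such that $\bm{U}_{i}=\bm{e}_{j}$. That event has probability $d^{-1}(1-1/d)^{n}$ and is independent of $r_{n+1}$. For $\alpha>1$, the test function $h(\bm{x})=\sum_{j}x^{j}$ and Jensen's inequality give
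\[
\dS(\bm{Z}_{n},\bm{Z})\geq\esp[r_{n+1}]\Big(1-\frac1d\Big)^{n}\geq\Big(\frac{d}{n+1}\Big)^{1/\alpha}\Big(1-\frac1d\Big)^{n}.
\]
\end{remark}

\begin{remark}
The reference norm is fixed in \cite{CD25} and does not appear in the notation for the constants, but they necessarily depend on it. Take $d=2$, $K\geq1$, $\Vert\bm{x}\Vert=|x^{1}|+K|x^{2}|$ and $\nu=\delta_{\bm{e}_{1}}+K\delta_{\bm{e}_{2}/K}$. For fixed $n$, the probability $\prob(Z_{n}^{1}=0)=(K/(K+1))^{n}$ tends to $1$ as $K\to\infty$, while $Z^{1}$ keeps its Fr\'echet law. Thus none of the four distances tends to $0$ uniformly over all reference norms.
\end{remark}

\subsection{Distance between laws with different angular measures}

The Wasserstein bound below is that of \cite[Section 4.1]{CD25}, where the other bound is stated for $\dK$. A sharper constant for $\dK$ is given in \cite[Theorem 3.1]{Hashorva25}, and a change of $\alpha$ is treated directly in \cite[Theorem 3.5]{Hashorva25}. We use the standard coupling of two Poisson processes through the common part of their intensities.

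\begin{proposition}
Let $\alpha>0$, let $\nu_{1},\nu_{2}$ be angular measures on $\Sp\subseteq[0,1]^{d}$, and set $\Delta:=|\nu_{1}-\nu_{2}|(\Sp)$. If $\bm{X}_{k}\sim\MS(\alpha,\nu_{k})$ for $k=1,2$, then
\[
\dTV(\bm{X}_{1},\bm{X}_{2})\leq d\Delta,\qquad\text{and, if }\alpha>1,\qquad
\dW(\bm{X}_{1},\bm{X}_{2})\leq d\,\Gamma\Big(1-\frac1\alpha\Big)\Delta.
\]
\end{proposition}

\begin{proof}
Let $\nu_{0}:=\nu_{1}\wedge\nu_{2}$. Define independent vectors $\bm{Y}_{0},\bm{Y}_{1},\bm{Y}_{2}$ by the series \eqref{eq:series}, with $\nu$ replaced by $\nu_{0}$, $\nu_{1}-\nu_{0}$ and $\nu_{2}-\nu_{0}$ respectively (an empty maximum is $\bm{0}$). By superposition, we may take $\bm{X}_{k}=\bm{Y}_{0}\oplus\bm{Y}_{k}$. By \eqref{eq:moment}, the number $\varepsilon_{j}:=\int u^{j}\dif(\nu_{k}-\nu_{0})$ is the same for $k=1$ and $k=2$, so that $2\varepsilon_{j}=\int u^{j}\dif|\nu_{1}-\nu_{2}|\leq\Delta$.

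The variables $(Y_{0}^{j})^{-\alpha}$ and $(Y_{k}^{j})^{-\alpha}$ are independent and exponential, with rates $1-\varepsilon_{j}$ and $\varepsilon_{j}$ (rate $0$ meaning the value $+\infty$). Hence $\prob(X_{k}^{j}\neq Y_{0}^{j})=\varepsilon_{j}$ and, for $\alpha>1$,
\[
\esp|X_{k}^{j}-Y_{0}^{j}|=\Gamma\Big(1-\frac1\alpha\Big)\big(1-(1-\varepsilon_{j})^{1/\alpha}\big)\leq\Gamma\Big(1-\frac1\alpha\Big)\varepsilon_{j}.
\]
Sum over $j$ and $k$, and apply \eqref{eq:coupling}.
\end{proof}

\end{document}
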